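\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[How long does injustice take?]{How long does injustice take? The length of symmetric, honest and unfair tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2018 Hegarty, Martinsson and Wedin showed that a tournament can treat everyone alike, never reward a player for losing, and still make a worse player more likely to win than a better one. We ask how many matches this takes. Suppose that each of $n$ players plays at most $d$ matches, possibly scheduled adaptively, and that the match probabilities are doubly monotonic and within $\eps\le\frac14$ of $\frac12$. We find two thresholds. First, suppose the tournament is symmetric and losing never pays, even with hindsight. Then it is exactly fair if $d\le 1/(1000\eps)$, whatever the number of players, and for every $n\ge3$ it can be unfair once $d\ge3/\eps$. Second, suppose it is symmetric and losing never pays in expectation. For fixed $\eps$ and $n\to\infty$, the largest possible advantage of a worse player over a better one is $n^{-3/2+o(1)}$ when $3\le d=o(\log n)$. It remains $o(1/n)$ until $d$ has order $\eps^{-2}\log n$, and within a further constant factor it rises to $\frac12-o(1)$, which is the most that any length allows.
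\end{abstract}

\maketitle

\section{Introduction}

Greece won the 2004 European football championship after playing six matches. They lost one of them, left their group ahead of Spain on goals scored, and then beat France, the Czech Republic and Portugal by one goal each. Results like this are usually blamed on the shortness of the competition, and a short tournament will indeed often be won by a worse player. It is a separate matter whether its rules can make a worse player \emph{more likely} to win than a better one.

Without a restriction on length, they certainly can. Schwenk \cite{Sch} showed this for the standard seeding of a knockout, and Israel \cite{Isr} had earlier done so for an unbalanced knockout with a random draw. Hegarty, Martinsson and Wedin \cite{HMW} studied the phenomenon for all tournaments which are \emph{symmetric}, in that the names of the players do not matter, and \emph{honest}, in that nobody can gain by throwing a match. Such a tournament can give the second best of $n$ players a chance near $\frac12$ and the best player a chance near $\frac1n$. Their general construction repeats a round-robin until all the match probabilities can be told apart, and their upper bounds take no account of the number of matches. They also ask for a natural strengthening of honesty which would guarantee fairness.

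This leads to our question. \emph{How many matches must the players play before a symmetric and honest tournament can be unfair?} Write $d$ for the largest number of matches that any player may have to play, and suppose that all match probabilities are within $\eps\le\frac14$ of $\frac12$. It takes about $\eps^{-2}$ matches to tell a strong player from a weak one, so one might expect this to be the answer. Instead we find two thresholds, one on either side of it. The paper is laid out as follows.

\begin{itemize}
\item Section \ref{sec:def} recalls the model. It also defines \emph{strong honesty}, under which a player never regrets a win, even after learning all other results. For fixed schedules this property appears in \cite[Corollary 6.4]{HMW}.

\item Section \ref{sec:even} concerns exact fairness. Theorem \ref{thm:exact} says that a symmetric and strongly honest tournament is fair when $d\le1/(1000\eps)$, and that this is best possible up to the constant for every $n\ge3$. So for evenly matched players, strong honesty is a condition of the kind sought in \cite{HMW}. For $n\ge4$ ordinary honesty is not, as an example with three matches shows. The proof uses an identity which recovers all the winning probabilities from the effect that each player has on his own.

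\item Section \ref{sec:many} concerns the amount of unfairness under ordinary honesty. By Theorem \ref{thm:large}, the advantage of a worse player over a better one is at most $n^{-3/2+o(1)}$ when $d=o(\eps^{-2}\log n)$. For fixed $\eps$, the exponent $3/2$ is attained already at $d=3$. When $d\ge\kappa\eps^{-2}\log n$ for a fixed $\kappa>\frac12$, the advantage can be $\frac12-o(1)$.

\item Section \ref{sec:final} discusses what remains open.
\end{itemize}

We know of no earlier bounds on unfairness in terms of length for this class of tournaments. The upper bound in Section \ref{sec:many} does have relatives elsewhere. Jackson and Kremer \cite{JK} and Azevedo and Budish \cite{AB} connect incentives with approximate absence of envy in large markets. That one participant among $n$ typically has influence $O(n^{-1/2})$ is a theme of Al-Najjar and Smorodinsky \cite{AS}, and also of privacy amplification by shuffling \cite{EFM,FMT}, where a logarithmic threshold occurs as well. We borrow that idea. In those settings, however, each observation is a report by a single participant. A match depends on two players, and our tournaments may choose the pairs adaptively, so a different argument is needed.

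\section{Formal Definitions}\label{sec:def}

We use the model of \cite{HMW}. An $n$-player \emph{tournament} is a randomized algorithm which arranges a bounded number of matches, one at a time, between members of $[n]$, and then names a winner. Its \emph{length} is the largest number of matches which any one player may have to play. In particular, a tournament played in $d$ rounds has length at most $d$.

Player $i$ beats player $j$ with probability $p_{ij}=1-p_{ji}$, independently in each match, and we put $p_{ii}=\frac12$. The set of all such matrices $P$ is $\mathcal M_n$. We often describe $P$ by the antisymmetric matrix
\[
s_{ij}=2p_{ij}-1 .
\]
The probability $\pi_i$ that $i$ wins the tournament is a polynomial in these variables. We call $P$ \emph{doubly monotonic} if $p_{ij}$ is non-increasing in $i$ and non-decreasing in $j$, so that player $1$ is the best. Let $\mathcal D_n(\eps)$ be the set of doubly monotonic matrices with $|p_{ij}-\frac12|\le\eps$ for all $i,j$. Throughout, $0<\eps\le\frac14$, $d$ is a positive integer and logarithms are natural.

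\medskip\noindent
{\sc Symmetry:} For a permutation $\sigma$, define $\sigma s$ by $(\sigma s)_{\sigma(i)\sigma(j)}=s_{ij}$. A tournament is \emph{symmetric} if $\pi_{\sigma(i)}(\sigma s)=\pi_i(s)$ for all $\sigma$, $i$ and $s$.

\medskip\noindent
{\sc Honesty:} Consider a state of the tournament, including its random choices so far, in which a match involving $i$ has just been announced. Let $\pi_i^+$ and $\pi_i^-$ be his chances of winning the tournament if he wins or loses this match. The tournament is \emph{honest} if $\pi_i^+\ge\pi_i^-$ for all such states and all $P\in\mathcal M_n$.

\medskip\noindent
{\sc Strong honesty:} For a tournament of length at most $d$, imagine a table $\omega$ which lists in advance the results of the first $d$ meetings of every pair. Let $\zeta$ denote the random choices used in scheduling. Together $\zeta$ and $\omega$ determine which matches are played. The winner is then drawn with probabilities $f_i(\zeta,\omega)$, which depend only on $\zeta$ and on the entries that were used. The tournament is \emph{strongly honest} if changing one entry of $\omega$ from a loss for $i$ to a win for $i$ never decreases $f_i(\zeta,\omega)$.

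Averaging shows that strong honesty implies honesty. Leagues decided by the number of wins, with ties broken by lot, are strongly honest. So is any single-elimination tournament, however its pairings are chosen.

\medskip\noindent
{\sc Fairness:} A tournament is \emph{fair at} a doubly monotonic matrix $P$ if $\pi_1(P)\ge\dots\ge\pi_n(P)$. We measure how badly this can fail by
\[
J(n,d,\eps)=\sup\,\bigl(\pi_b(P)-\pi_a(P)\bigr),
\]
where the supremum is over all symmetric and honest $n$-player tournaments of length at most $d$, all $P\in\mathcal D_n(\eps)$ and all $a\le b$.

\medskip
Two players are \emph{clones} if their rows of $P$ are equal. We need the following facts.

\begin{lemma}[{\cite[Lemmas 3.1 and 3.2, Proposition 3.3]{HMW}}]\label{lem:hmw}
In a symmetric tournament, clones have equal winning probabilities. In an honest tournament, $\pi_i$ is non-decreasing in $p_{ij}$. In a symmetric and honest tournament, $\pi_i(P)\le\frac12$ for $i\ge2$ and doubly monotonic $P$. In particular, $J(n,d,\eps)\le\frac12$.
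\end{lemma}

All draws in our examples are uniformly random, so the examples are symmetric. A series of matches between two players is a \emph{whitewash} if the same player wins all of them.

\section{Evenly matched players}\label{sec:even}

We begin with two unfair tournaments. The first is adapted from \cite[Example 6.2.1]{HMW}, where a similar rule serves a different purpose.

\medskip\noindent
{\sc Tournament $\T_1$} ($n\ge4$):

\emph{Step 1:} Draw four distinct players $u,v,k,l$. Let $u$ play $v$ once, and then let $k$ play $l$ twice.

\emph{Step 2:} If the series between $k$ and $l$ is a whitewash, the winner of the first match wins the tournament. Otherwise its loser does.

\medskip
Players $k$ and $l$ cannot win, and for $u$ and $v$ we have $\pi^+-\pi^-=s_{kl}^2\ge0$. So $\T_1$ is honest, although not strongly honest. Given the draw, $u$ wins with probability $\frac12(1+s_{uv}s_{kl}^2)$. Take $s_{1w}=2\eps$ and $s_{2w}=\eps$ for $w\ge3$, and let all other entries of $s$ above the diagonal be zero. This gives a matrix in $\mathcal D_n(\eps)$ for which
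\begin{equation}\label{eq:T1}
\pi_1=\frac1n+\frac{4\eps^3}{n(n-1)},\qquad \pi_2=\frac1n+\frac{8\eps^3}{n(n-1)} .
\end{equation}
Thus three matches in total suffice for an honest tournament to be unfair, however small $\eps$ is.

The second example is longer, but strongly honest. For $n=3$ it is a variant of the second tournament in \cite[Section 3]{HMW}.

\medskip\noindent
{\sc Tournament $\T_2$} ($n\ge3$):

\emph{Step 1:} Draw one \emph{reserve}, and $m=\lfloor (n-1)/2\rfloor$ disjoint pairs of other players. Each pair plays $d$ matches.

\emph{Step 2:} If every series is a whitewash, choose one of the $m$ series winners uniformly at random. Otherwise the reserve wins.

\medskip
Anyone who loses a match has no chance of winning, so $\T_2$ is strongly honest.

\begin{proposition}\label{prop:T2}
If $d\ge3/\eps$, then $\T_2$ is unfair at some $P\in\mathcal D_n(\eps)$.
\end{proposition}

\begin{proof}
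Let $a=n-1$ and $b=n$. Put $s_{wa}=2/d$ and $s_{wb}=2\eps$ for $w\le n-2$, and let all other entries above the diagonal be zero. A pair with entry $y$ produces a whitewash with probability $\theta h(y)$, where $\theta=2^{1-d}$ and $h(y)=\frac12((1+y)^d+(1-y)^d)\ge1$. We have
\[
h_a:=h(2/d)\le\cosh2<4,\qquad h_b:=h(2\eps)\ge\tfrac12(1+2\eps)^{3/\eps}\ge\tfrac12(3/2)^{12}>64 .
\]
Counting only the draws in which $b$ is the reserve gives $\pi_b\ge\frac1n(1-\theta^mh_a)$.

If $a$ is the reserve, then $b$ plays with probability $2m/(n-1)\ge\frac23$. Hence $a$ wins as the reserve with probability at most $\frac1n(1-\frac23\theta^mh_b)$. Now fix a draw in which $a$ plays. The probability that every series is a whitewash and that $a$ wins his own is $\frac12\theta^m$ if his opponent is $b$, and at most $\frac12(1-2/d)^d\theta^mh_b$ otherwise. Both numbers are at most $\frac12e^{-2}\theta^mh_b$. Since $m\ge n/4$ and $2e^{-2}<\frac13$, such draws contribute at most $\theta^mh_b/(3n)$ to $\pi_a$. Therefore $\pi_b-\pi_a\ge\theta^m(h_b/3-h_a)/n>0$.
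\end{proof}

We will show that no strongly honest example is much shorter. The difficulty is that honesty controls only the effect of a match on the two people who play it. We need to control its effect on everybody else.

Regard the $\pi_i$ as polynomials in $s$. For a polynomial $g$ and $t\in[0,1]$, let $(N_v^tg)(s)$ be the value of $g$ after row and column $v$ of $s$ have been multiplied by $t$. Write $N_v=N_v^0$; this operator turns every match of $v$ into a coin toss. All these operators commute. Put
\[
G_v=\pi_v-N_v\pi_v,\qquad R^A=\prod_{u\in[n]\setminus A}(1-zN_u)\quad(A\subseteq[n],\ 0\le z\le1).
\]
Thus $G_v$ is what $v$ gains from his own strength. We write $R^{bv}$ for $R^{\{b,v\}}$, and so on.

\begin{lemma}\label{lem:identity}
In every symmetric tournament, and for every player $b$,
\begin{equation}\label{eq:identity}
\pi_b=\frac1n+G_b-\sum_{v\ne b}\int_0^1R^{bv}N_bG_v\,dz .
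\end{equation}
\end{lemma}

\begin{proof}
Two players whose rows of $s$ vanish are clones, so $N_bN_v\pi_b=N_bN_v\pi_v$. Hence $\Phi(z)=R^bN_b\pi_b$ satisfies
\[
\Phi'(z)=-\sum_{v\ne b}R^{bv}N_bN_v\pi_v .
\]
Substitute $\pi_b=1-\sum_{v\ne b}\pi_v$ in the definition of $\Phi$, and use $(1-zN_v)\pi_v=G_v+(1-z)N_v\pi_v$. This gives
\[
\Phi(z)-(1-z)\Phi'(z)=(1-z)^{n-1}-\sum_{v\ne b}R^{bv}N_bG_v .
\]
The left side is the derivative of $-(1-z)\Phi(z)$, so its integral over $[0,1]$ is $\Phi(0)=\pi_b-G_b$.
\end{proof}

\begin{remark}
If nobody can affect his own chances, then every $G_v$ vanishes and $\pi_b=1/n$. This is the result on futile tournaments in \cite[Proposition 7.2]{HMW}, which is proved there by turning the players into clones one at a time. Lemma \ref{lem:identity} is a quantitative form of that argument.
\end{remark}

For $u\ne v$, let $\partial_{uv}$ be the derivative with respect to $s_{uv}$, where $s_{vu}=-s_{uv}$ varies with it. Put $\gamma_{uv}=\partial_{uv}\pi_u$. By a \emph{monomial} we mean a product $\mu(s)=\prod_e(1+s_e)$ over the arcs $e$ of a loopless directed multigraph on $[n]$ in which each vertex meets at most $D:=2d$ arcs. Permutations act on monomials by relabelling the vertices. Strong honesty enters only through the next lemma.

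\begin{lemma}\label{lem:positive}
For a symmetric and strongly honest tournament of length at most $d$, there are coefficients $c_{uv}(\mu)\ge0$ such that $\gamma_{uv}=\sum_\mu c_{uv}(\mu)\,\mu$, and $c_{\sigma(u)\sigma(v)}(\sigma\mu)=c_{uv}(\mu)$ for every permutation $\sigma$.
\end{lemma}

\begin{proof}
Fix $\zeta$. Let $\omega^{r+}$ and $\omega^{r-}$ be the table $\omega$ with the $r$th meeting of $u$ and $v$ set to a win, respectively a loss, for $u$. The entries are independent, so the Margulis--Russo formula gives
\[
\partial_{uv}\,\E f_u(\zeta,\omega)=\frac12\sum_{r=1}^d\E\bigl[f_u(\zeta,\omega^{r+})-f_u(\zeta,\omega^{r-})\bigr].
\]
Each difference is non-negative. It can be evaluated by running the tournament twice, which reads at most $2d$ entries involving any one player. The possible courses of this evaluation partition the tables into events on which the difference is constant. Each event is specified by the values of the entries read, so its probability is a power of $\frac12$ times a monomial.

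Averaging over $\zeta$ gives non-negative coefficients. Since $\gamma_{\sigma(u)\sigma(v)}(\sigma s)=\gamma_{uv}(s)$, we may then replace $c_{uv}(\mu)$ by the average of $c_{\sigma(u)\sigma(v)}(\sigma\mu)$ over all $\sigma$.
\end{proof}

Put $\eta=2\eps$ and $x=\eta D=4\eps d$. Let $\mathcal B$ be the box of antisymmetric matrices with all $|s_{uv}|\le\eta$. Expanding $R^A$ produces exponentially many terms of both signs. The next lemma says that they cancel, and it is the reason why our bound does not depend on $n$. We prove it at the end of the section.

\begin{lemma}\label{lem:contract}
If $x\le1/250$, then for every monomial $\mu$ and all $s\in\mathcal B$, $A\subseteq[n]$ and $z\in[0,1]$,
\[
|(R^A\mu)(s)|\le(1-z/2)^{n-|A|}\mu(s).
\]
\end{lemma}

\begin{proposition}\label{prop:third}
Consider a symmetric and strongly honest tournament of length at most $d\le1/(1000\eps)$. For distinct players $a,b,k$ and all $s\in\mathcal B$,
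\[
|\partial_{ak}\pi_b(s)|\le768\,\eps d\;\partial_{ak}\pi_a(s).
\]
\end{proposition}

\begin{proof}
Here $x\le1/250$. Fix $s\in\mathcal B$, and say that $s'\in\mathcal B$ is \emph{nearby} if it agrees with $s$ outside the rows and columns of at most four players. If $s'$ is nearby, and $\mu'$ is either $\mu$ or $\mu$ with one factor removed, then
\begin{equation}\label{eq:near}
\mu'(s')\le\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^{4D+1}\mu(s)\le2\mu(s).
\end{equation}

\emph{Step 1: Consequences of symmetry.} Let $\Gamma=\max_{u\ne v}\gamma_{uv}(s)$. Any ordered pair can be sent to $(a,k)$ by a permutation which moves at most four players. So Lemma \ref{lem:positive} and \eqref{eq:near} give $\Gamma\le2\gamma_{ak}(s)$.

For a pair $e$ of players, let $m_e(\mu)$ count the arcs of $\mu$ which join them in either direction. Put
\[
M_{ij}^e=\sum_\mu c_{ij}(\mu)\,m_e(\mu)\,\mu(s).
\]
The degree bound on monomials gives
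\begin{equation}\label{eq:deg}
\sum_{w\ne v}M_{ij}^{vw}\le D\Gamma\qquad\text{for all $v$ and all $i\ne j$.}
\end{equation}
Let $v\notin\{a,k\}$ and $l\notin\{a,v\}$. Exchanging $k$ and $l$, and using \eqref{eq:near}, we get $\sum_wM^{ak}_{vw}\le2\sum_wM^{al}_{vw}$. Average over the $n-2$ choices of $l$ and apply \eqref{eq:deg} to obtain
\begin{equation}\label{eq:spread}
\sum_{w\ne v}M^{ak}_{vw}\le\frac{2(n-1)}{n-2}D\Gamma\le4D\Gamma\qquad(v\notin\{a,k\}).
\end{equation}

\emph{Step 2: A bound for one term.} Every polynomial $g$ satisfies
\begin{equation}\label{eq:ftc}
g-N_vg=\sum_{w\ne v}\int_0^1s_{vw}\,N_v^t\partial_{vw}g\,dt .
\end{equation}
Suppose that $v\in A$, and let $N$ be a product of at most two of the operators $N_u$. We claim that, at the point $s$,
\begin{equation}\label{eq:term}
\bigl|R^AN\bigl(s_{vw}\,N_v^t\partial_e\gamma_{ij}\bigr)\bigr|\le2\eta\,(1-z/2)^{n-|A\cup\{w\}|}M^e_{ij}.
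\end{equation}
Indeed, $N_v$ and $N_w$ annihilate multiples of $s_{vw}$, while every other $N_u$ commutes with multiplication by $s_{vw}$. So the expression is either zero or $s_{vw}\,(R^{A\cup\{w\}}\partial_e\gamma_{ij})(s')$ for a nearby $s'$. Moreover, $\partial_e\mu$ is a signed sum of $m_e(\mu)$ monomials, each obtained from $\mu$ by removing one factor. The claim follows from Lemma \ref{lem:contract} and \eqref{eq:near}.

\emph{Step 3: Differentiating the identity.} We have $\partial_{ak}N_a=\partial_{ak}N_k=0$, and $\partial_{ak}$ commutes with the other $N_u$. In particular $\partial_{ak}G_a=\gamma_{ak}$ and $\partial_{ak}G_k=-\gamma_{ka}$. Thus \eqref{eq:identity} gives
\begin{equation}\label{eq:three}
\partial_{ak}\pi_b=\partial_{ak}G_b-\sum_{v\notin\{a,b,k\}}\int_0^1R^{abkv}N_b\,\partial_{ak}G_v\,dz-\int_0^1R^{abk}N_b(\gamma_{ak}-\gamma_{ka})\,dz .
\end{equation}
For $v\notin\{a,k\}$, applying \eqref{eq:ftc} to $g=\partial_{ak}\pi_v$ gives
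\[
\partial_{ak}G_v=\sum_{w\ne v}\int_0^1s_{vw}\,N_v^t\partial_{ak}\gamma_{vw}\,dt .
\]
By \eqref{eq:term} with $A=[n]$, and by \eqref{eq:spread}, the first term of \eqref{eq:three} is at most $8x\Gamma$ in absolute value. If $|A|\le5$, then
\[
\int_0^1(1-z/2)^{n-|A|}\,dz\le\frac{2}{n-|A|+1}\le\frac{10}{n}.
\]
So each summand in the second term is at most $80x\Gamma/n$ in absolute value, and the whole term is at most $80x\Gamma$.

For the third term, symmetry gives $N_aN_k\gamma_{ak}=N_aN_k\gamma_{ka}$. We may therefore replace each $\gamma\in\{\gamma_{ak},\gamma_{ka}\}$ by
\[
\gamma-N_aN_k\gamma=(\gamma-N_a\gamma)+N_a(\gamma-N_k\gamma).
\]
By \eqref{eq:ftc}, \eqref{eq:term} and \eqref{eq:deg}, each of the four resulting pieces contributes at most $2x\Gamma$. Altogether,
\[
|\partial_{ak}\pi_b(s)|\le96x\Gamma\le192x\,\gamma_{ak}(s)=768\,\eps d\,\gamma_{ak}(s).\qedhere
\]
\end{proof}

We can now locate the first threshold.

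\begin{theorem}\label{thm:exact}
Let $n\ge3$ and $0<\eps\le\frac14$.
\begin{enumerate}
\item[(i)] If $d\le1/(1000\eps)$, then every symmetric and strongly honest $n$-player tournament of length at most $d$ is fair at every $P\in\mathcal D_n(\eps)$.
\item[(ii)] If $d\ge3/\eps$, then some symmetric and strongly honest $n$-player tournament of length $d$ is unfair at some $P\in\mathcal D_n(\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Proposition \ref{prop:T2}. For (i), let $a<b$. On $\mathcal B$, the difference $\pi_a-\pi_b$ is non-decreasing in $s_{ak}$ for every $k\ne a$. For $k\ne b$ this follows from Proposition \ref{prop:third}, and for $k=b$ the derivative is $\gamma_{ab}+\gamma_{ba}\ge0$. Starting from $P$, lower $s_{ak}$ to $s_{bk}$ for each $k\ne a$. We stay in $\mathcal B$, the difference does not increase, and at the end $a$ and $b$ are clones. Hence $\pi_a(P)\ge\pi_b(P)$.
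\end{proof}

It remains to prove Lemma \ref{lem:contract}. We use the following case of Finner's inequality \cite{Fin}. If $g_1,\dots,g_m$ are functions of finitely many independent random variables, and each variable affects at most two of the functions, then $\E|g_1\cdots g_m|\le\prod_i\|g_i\|_2$.

\begin{proof}[Proof of Lemma \ref{lem:contract}]
For each arc $e=(u,v)$ of $\mu$, put $\rho_e=1/(1+s_e)$ and $\tau_e=\rho_e-\rho_e^2$. Take independent uniform signs $\xi_e$, one for each arc, and let
\[
X_{e,u}=\rho_e+\sqrt{|\tau_e|}\,\xi_e,\qquad X_{e,v}=\rho_e+\operatorname{sgn}(\tau_e)\sqrt{|\tau_e|}\,\xi_e .
\]
Then $X_{e,u}$, $X_{e,v}$ and their product all have mean $\rho_e$. Let $X_u$ be the product of the $X_{e,u}$ over the arcs meeting $u$. For $U\subseteq[n]$, the operator $\prod_{u\in U}N_u$ removes from $\mu$ the factors whose arcs meet $U$. It therefore multiplies $\mu(s)$ by $\E\prod_{u\in U}X_u$. Expanding $R^A$, we find
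\[
(R^A\mu)(s)=\mu(s)\,\E\prod_{u\notin A}(1-zX_u).
\]
Now $\E X_u\ge(1+\eta)^{-D}\ge1-x$. Also $\E X_{e,u}^2=\rho_e^2+|\tau_e|\le\max(1,\rho_e^3)$, so $\E X_u^2\le(1-\eta)^{-3D}\le1+4x$. Hence $\E(X_u-1)^2\le6x\le\frac14$, and
\[
\|1-zX_u\|_2\le1-z+z\|X_u-1\|_2\le1-z/2 .
\]
Each sign $\xi_e$ affects only two of the $X_u$, so Finner's inequality completes the proof.
\end{proof}

\section{Tournaments with many players}\label{sec:many}

We return to ordinary honesty. By \eqref{eq:T1}, short tournaments need not be exactly fair, so the question is how large $J(n,d,\eps)$ can be. The natural scale for comparison is $1/n$, which is each player's chance in a lottery. Again we start with two examples. In the first, the matches of players who cannot win serve as a noisy test of whether the best player is among them.

\medskip\noindent
{\sc Tournament $\T_3$} (with an integer parameter $t$):

\emph{Step 1:} Draw four distinct players $u,v,k,l$. Pair off the others at random, leaving one idle if $n$ is odd.

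\emph{Step 2:} Let $u$ play $k$ once. Then let $k$ play $l$ twice, and let each pair from Step 1 play twice. Let $X$ be the number of those pairs whose series is a whitewash.

\emph{Step 3:} If $X<t$, toss a coin between $u$ and $v$. If $X\ge t$, then $u$ wins if he beat $k$ and the series between $k$ and $l$ was a whitewash, or if neither of these things happened. Otherwise $v$ wins.

\medskip
The length is $3$. Only $u$ and $v$ can win, and $v$ does not play. In the single match of $u$ we have $\pi_u^+-\pi_u^-=s_{kl}^2\,\PP(X\ge t\mid\text{draw})\ge0$. So $\T_3$ is honest.

\begin{proposition}\label{prop:T3}
There are absolute constants $c,C>0$ such that $J(n,3,\eps)\ge c\,\eps^5n^{-3/2}$ whenever $n\ge C\eps^{-4}$.
\end{proposition}

\begin{proof}
Given the draw, $u$ wins with probability $\frac12\bigl(1+s_{uk}s_{kl}^2\,\PP(X\ge t\mid\text{draw})\bigr)$. Pairing each draw with the one in which $u$ and $v$ are exchanged, we obtain
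\begin{equation}\label{eq:T3}
\pi_i=\frac1n+\frac1{2n}\,\E\bigl[Z\,\mathbf 1_{X\ge t}\mid u=i\bigr],\qquad Z=(s_{uk}-s_{vk})s_{kl}^2 .
\end{equation}
Split $\{2,\dots,n\}$ into consecutive intervals $V_1,V_2,V_3$, in this order and as equal in size as possible. Put $s_{ij}=\eta=2\eps$ if $i=1$ and $j\in V_2\cup V_3$, or if $i\in V_1$ and $j\in V_3$. Let all other entries above the diagonal be zero. This gives a matrix in $\mathcal D_n(\eps)$.

Take a random draw with $u=2$, and exchange the names $1$ and $2$ to get a second draw, with $u=1$. Probabilities below refer to the first draw. The event $1\in\{v,k,l\}$ contributes at most $12\eta^3/(n-1)$, in absolute value, to the difference of the two expectations in \eqref{eq:T3}. Outside this event, $Z$ is non-negative and has the same value in both draws. Indeed, it vanishes unless one of $k,l$ is in $V_1$ and the other in $V_3$, and then $s_{1k}=s_{2k}\ge s_{vk}$.

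Let $w$ be the partner of player $1$, if he has one, and let $X'$ be the contribution to $X$ of the pairs not containing $1$. A pair with entry $y$ produces a whitewash with probability $\frac12(1+y^2)$. So if $1\notin\{v,k,l\}$, the conditional probability of $X\ge t$ is the same in both draws unless $w\in V_2$. In that case it is greater in the first draw, by $\frac12\eta^2\,\PP(X'=t-1\mid\text{draw})$.

Let $F$ be the event that $k\in V_3$, $l\in V_1$ and $v,w\in V_2$. On $F$ we have $Z=\eta^3$, so
\begin{equation}\label{eq:T3b}
2n(\pi_2-\pi_1)\ge\tfrac12\eta^5\,\PP\bigl(F\cap\{X'=t-1\}\bigr)-\frac{12\eta^3}{n-1}.
\end{equation}
The occupants of two given pairs in the draw are within total variation distance $O(1/n)$ of two independent random pairs. Hence the indicators which sum to $X$ have covariances $O(1/n)$, and $\operatorname{Var}X=O(n)$. Since $|X-X'|\le1$, Chebyshev's inequality gives a set of $O(\sqrt n)$ integers which contains $X'$ with probability at least $1-\frac1{200}$. As $\PP(F)\to\frac1{81}$, for large $n$ some choice of $t$ makes the probability in \eqref{eq:T3b} at least an absolute constant times $n^{-1/2}$. The proposition follows.
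\end{proof}

For the next example, fix $\kappa>\frac12$ and choose $0<\delta<\frac13$ with $2\kappa(1-3\delta)^2>1$.

\medskip\noindent
{\sc Tournament $\T_4$} ($n\ge7$):

\emph{Step 1:} Pair off the players at random, leaving one idle if $n$ is odd. Each pair plays $d$ matches.

\emph{Step 2:} A player is a \emph{star} if he won at least a fraction $\frac12+(1-3\delta)\eps$ of his matches. A star is a \emph{superstar} if the fraction is at least $\frac12+(1-\delta)\eps$. Everyone except the stars and their opponents is \emph{ordinary}.

\emph{Step 3:} The winner is drawn as follows.

- If there are no stars, choose uniformly among all the players.

- If there is one star, or at least three, choose uniformly among the stars.

- If there are two stars, each gets probability $\frac12$ if \emph{the other one} is a superstar, and $0$ if not. The $n-4$ ordinary players share the remaining probability equally.

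\medskip
To check strong honesty, fix the results of all series except that of player $i$. His chance is given by the following table, and does not depend on whether he is a superstar.
\[
\begin{array}{c|ccc}
\text{stars in other series}&\text{opponent of a star}&\text{ordinary}&\text{star}\\ \hline
0&0&1/n&1\\
1&0&0&0\text{ or }1/2\\
2&0&\le1/(n-4)&1/3\\
r\ge3&0&0&1/(r+1)
\end{array}
\]
Winning more matches can only move him to the right, and each row is non-decreasing.

\begin{proposition}\label{prop:T4}
There is $c=c(\kappa)>0$ such that, if $d\ge\kappa\eps^{-2}\log n$, then $\T_4$ has $\pi_1=O(n^{-c})$ and $\pi_2=\frac12-O(n^{-c})$ at some $P\in\mathcal D_n(\eps)$.
\end{proposition}

\begin{proof}
Put $p_{1w}=\frac12+\eps$ and $p_{2w}=\frac12+(1-2\delta)\eps$ for $w\ge3$, and let all other matches be even. With probability $1-O(1/n)$, players $1$ and $2$ both play, and not against each other. Given such a draw, Hoeffding's inequality shows that with probability at least
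\[
1-n^{1-2\kappa(1-3\delta)^2}-3n^{-2\kappa\delta^2}
\]
the only stars are $1$ and $2$, and only $1$ is a superstar. In that event $2$ gets probability $\frac12$ and $1$ gets nothing.
\end{proof}

\begin{remark}
For fixed even $n\ge8$ and $d\to\infty$, this example has $\pi_1\to1/(n(n-1))$. So it does not obey the bound $\pi_1\ge1/n$ predicted by \cite[Conjecture 4.2]{HMW}.
\end{remark}

In the other direction, we show that a short symmetric tournament hardly notices when one of a player's rivals is replaced. This does not use honesty. The proof comes at the end of the section.

\begin{proposition}\label{prop:hide}
Let $n\ge3$, $P\in\mathcal D_n(\eps)$ and $a\ne b$. Let $P'$ be obtained from $P$ by changing row and column $b$ so that $b$ becomes a clone of $a$. In every symmetric tournament of length at most $d$,
\[
|\pi_a(P')-\pi_a(P)|\le Cn^{-3/2}(\log n)^3\exp\bigl(C\eps\sqrt{d\log n}\bigr),
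\]
where $C$ is an absolute constant.
\end{proposition}

Together, these results locate the second threshold.

\begin{theorem}\label{thm:large}
There are absolute constants $c,C>0$ such that the following hold for $0<\eps\le\frac14$.
\begin{enumerate}
\item[(i)] For all $n\ge3$ and all $d$,
\[
J(n,d,\eps)\le Cn^{-3/2}(\log n)^3\exp\bigl(C\eps\sqrt{d\log n}\bigr).
\]
In particular, $J(n,d,\eps)=O(n^{-4/3})$ when $d\le c\,\eps^{-2}\log n$.
\item[(ii)] If $d\ge3$ and $n\ge C\eps^{-4}$, then $J(n,d,\eps)\ge c\,\eps^5n^{-3/2}$.
\item[(iii)] If $\kappa>\frac12$ is fixed and $d\ge\kappa\eps^{-2}\log n$, then $J(n,d,\eps)=\frac12-o(1)$ as $n\to\infty$, uniformly in $d$ and $\eps$.
\end{enumerate}
Thus, for fixed $\eps$ and $3\le d=o(\log n)$, we have $J(n,d,\eps)=n^{-3/2+o(1)}$.
\end{theorem}

\begin{proof}
If $a<b$, then passing from $P$ to $P'$ only strengthens $b$. By Lemma \ref{lem:hmw}, $\pi_b(P)\le\pi_b(P')=\pi_a(P')$. So (i) follows from Proposition \ref{prop:hide}. Part (ii) follows from Proposition \ref{prop:T3}, and (iii) from Proposition \ref{prop:T4} and Lemma \ref{lem:hmw}.
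\end{proof}

For the remaining proof we use Burkholder's inequality \cite{Bur}. If $M$ is the final value of a martingale in a Euclidean space which starts at $0$ and has increments $\Delta_t$, then
\begin{equation}\label{eq:burk}
\bigl\|\,|M|\,\bigr\|_r\le(r-1)\Bigl\|\Bigl(\sum_t|\Delta_t|^2\Bigr)^{1/2}\Bigr\|_r\qquad(r\ge2).
\end{equation}
The idea is to exchange $b$ with each other player $j$ in turn, and average. This produces $n-2$ nearly orthogonal terms. However, each term carries a weight, because somebody must now play with the strength of $j$, and an adaptive schedule can correlate the weights with the terms. Double monotonicity makes the weights vary slowly with $j$, so they can be handled by dyadic chaining.

\begin{proof}[Proof of Proposition \ref{prop:hide}]
Put $\lambda=\eps^2d$. We may assume $\log n\ge4$ and $\lambda\le\frac1{16}\log n$, since otherwise the bound exceeds $1$ for large $C$. Let
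\[
q=\min\bigl\{\log n,\sqrt{(\log n)/\lambda}\bigr\}\ge4,\qquad K=\exp\bigl(1+\sqrt{\lambda\log n}\bigr).
\]
Write $U\lesssim V$ if $U\le K^{C}V$ for an absolute constant $C$. Absolute constants, $n^{1/q}$, $e^{q\lambda}$ and $\lambda$ are all $\lesssim1$. We must show that $|\pi_a(P')-\pi_a(P)|\lesssim n^{-3/2}(\log n)^3$.

Let $\PP$ be the law of the tournament when the matches of $b$ are coin tosses and all other matches follow $P$. Expectations and norms refer to this law. Martingales refer to the filtration which reveals the scheduling randomness first, and then the results one at a time. Let $\mathcal E$ be the event that $a$ wins.

\emph{Step 1: Likelihood ratios.} Changing the probability of a match within $[\frac12-\eps,\frac12+\eps]$ multiplies the likelihood by a positive factor $1+y$. Here $y$ has conditional mean zero and $|y|\le8\eps$. By Hoeffding's lemma, the conditional mean of $(1+y)^r\le e^{ry}$ is at most $e^{32r^2\eps^2}$ for $r>0$. Let $L$ be a product of such factors over the matches of one or two given players, so that there are at most $2d$ factors. Then $\E L^r\le e^{64r^2\lambda}$. If $L^*$ denotes the largest partial product, Doob's inequality gives
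\begin{equation}\label{eq:LR}
\|L^*\|_{3q}\lesssim1 .
\end{equation}

Put $I=[n]\setminus\{a,b\}$. Some $j\in I$ wins with probability at most $1/(n-2)$. By symmetry, $\PP(\mathcal E)$ is the probability that $j$ wins after the strengths of $a$ and $j$ have been exchanged. H\"older's inequality and \eqref{eq:LR} therefore give
\begin{equation}\label{eq:small}
\PP(\mathcal E)\lesssim(n-2)^{-1+1/q}\lesssim1/n .
\end{equation}

\emph{Step 2: Averaging over exchanges.} For $j\in I$, let $P_j$ and $P'_j$ be obtained from $P$ and $P'$ by exchanging the names $b$ and $j$. By symmetry, $\pi_a(P_j)=\pi_a(P)$ and $\pi_a(P'_j)=\pi_a(P')$. The laws of the tournament under $P_j$ and $P'_j$ have densities $W_jL_j$ and $W_jL'_j$ with respect to $\PP$. Here $L_j$ and $L'_j$ collect the likelihood factors of all the matches of $j$, including those against $b$, and
\[
W_j=\prod_{\text{matches of }b}(1+\xi s_{jv}).
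\]
In this product $s$ is the matrix associated with $P$, the opponent of $b$ is $v$, and $\xi=\pm1$ according as $b$ wins or loses. Matches between $b$ and $j$ are not counted twice, since $s_{jj}=0$. Each of $W_j$, $L_j$ and $L'_j$ satisfies \eqref{eq:LR}.

Put $Y_j=L'_j-L_j$. By H\"older's inequality and \eqref{eq:small},
\begin{equation}\label{eq:avg}
|\pi_a(P')-\pi_a(P)|=\frac1{n-2}\Bigl|\E\Bigl[\mathbf 1_{\mathcal E}\sum_{j\in I}W_jY_j\Bigr]\Bigr|\lesssim n^{-2}\Bigl\|\sum_{j\in I}W_jY_j\Bigr\|_q .
\end{equation}

\emph{Step 3: Unweighted sums.} For $B\subseteq I$, the sum $Y_B=\sum_{j\in B}Y_j$ is the final value of a martingale starting at $0$. A match changes at most two of its terms. The term $Y_j$ changes at most $d$ times, each time by at most $8\eps\Lambda_j$, where $\Lambda_j=L_j^*+(L'_j)^*$. So the squared increments sum to at most $128\lambda\sum_{j\in B}\Lambda_j^2$. By \eqref{eq:burk}, \eqref{eq:LR} and the triangle inequality in $L^{3q/2}$, we have $\|Y_B\|_{3q}\lesssim q\sqrt{|B|}$. For disjoint subsets $B_1,B_2,\dots$ of $I$, the same triangle inequality gives
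\begin{equation}\label{eq:Y}
\Bigl\|\Bigl(\sum_iY_{B_i}^2\Bigr)^{1/2}\Bigr\|_{3q}\lesssim q\sqrt n .
\end{equation}

\emph{Step 4: Variation of the weights.} Let $u_1<u'_1<u_2<u'_2<\cdots$ be fixed members of $I$. We claim that
\begin{equation}\label{eq:W}
\Bigl\|\Bigl(\sum_i(W_{u'_i}-W_{u_i})^2\Bigr)^{1/2}\Bigr\|_{3q/2}\lesssim q .
\end{equation}
Let $H$ be the vector with coordinates $\log W_{u'_i}-\log W_{u_i}$. For every opponent $v$, double monotonicity gives $\sum_i|s_{u'_iv}-s_{u_iv}|\le4\eps$. Write
\[
\log(1+\xi y)=\xi\operatorname{artanh}y+\tfrac12\log(1-y^2).
\]
On $|y|\le2\eps\le\frac12$, the two terms have Lipschitz constants at most $\frac43$ and $\frac83\eps$. The signs $\xi$ are fair under $\PP$. Hence $H$ is the sum of a martingale with at most $d$ non-zero increments, each of Euclidean length at most $6\eps$, and a vector of length at most $11\lambda$. By \eqref{eq:burk}, $\|\,|H|\,\|_{3q}\lesssim q$.

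By the mean value theorem, the square root in \eqref{eq:W} is at most $|H|\max_jW_j$. Also
\[
\|\max_jW_j\|_{3q}\le n^{1/(3q)}\max_j\|W_j\|_{3q}\lesssim1 .
\]
H\"older's inequality now gives \eqref{eq:W}.

\emph{Step 5: Chaining.} Renumber the members of $I$ as $0,1,\dots,n-3$, keeping their order. Let $[j]_h$ be $j$ rounded down to a multiple of $2^h$. Then
\[
W_j=W_0+\sum_{0\le h<\log_2n}\bigl(W_{[j]_h}-W_{[j]_{h+1}}\bigr).
\]
The $h$th difference vanishes unless $j$ lies in one of the blocks $B_{h,i}=I\cap[(2i+1)2^h,(2i+2)2^h)$, $i\ge0$. Summing over the non-empty blocks, we get
\[
\sum_{j\in I}W_jY_j=W_0Y_I+\sum_{0\le h<\log_2n}\ \sum_i\bigl(W_{(2i+1)2^h}-W_{2i\cdot2^h}\bigr)Y_{B_{h,i}} .
\]
The first term has $L^q$-norm $\lesssim q\sqrt n$. For each $h$, apply the Cauchy--Schwarz inequality to the inner sum, and then H\"older's inequality with \eqref{eq:Y} and \eqref{eq:W}. This bounds its $L^q$-norm by $\lesssim q^2\sqrt n$. Since $q\le\log n$, the total is $\lesssim\sqrt n(\log n)^3$. Substituting in \eqref{eq:avg} completes the proof.
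\end{proof}

\section{Final Remarks}\label{sec:final}

By \cite[Corollary 6.4]{HMW}, every symmetric and honest tournament can be approximated by strongly honest ones. The difference between the two notions therefore hardly matters when length is unrestricted. Our results show that it matters a good deal for short tournaments. For $n\ge4$, the least length of an unfair tournament stays bounded as $\eps\to0$ under one notion, and has order $1/\eps$ under the other. The reason is visible in $\T_1$, where the incentive $s_{kl}^2$ can vanish although it is never negative. Lemma \ref{lem:positive} rules out such behaviour in the interior of $\mathcal M_n$.

Several things remain open.
\begin{itemize}
\item We have located both thresholds only up to constant factors. In particular, for fixed $\eps$ and $d\sim\kappa\eps^{-2}\log n$ with $0<\kappa\le\frac12$, we do not know the exponent of $n$ in $J(n,d,\eps)$.
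\item The tournament $\T_3$ is not strongly honest, and the unfairness we obtain from $\T_2$ is exponentially small in $n$. For fixed $d$ and $\eps$, must the unfairness of a symmetric and strongly honest tournament decay faster than every power of $n$?
\item Our upper bounds use the assumption that no match is a foregone conclusion. We do not know whether a symmetric and honest tournament of bounded length can give a worse player an advantage of order $1/n$ when the entries $0$ and $1$ are allowed.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AS} N. I. Al-Najjar and R. Smorodinsky, \emph{Pivotal players and the characterization of influence}, J. Econom. Theory \textbf{92} (2000), 318--342.

\bibitem{AB} E. M. Azevedo and E. Budish, \emph{Strategy-proofness in the large}, Rev. Econ. Stud. \textbf{86} (2019), 81--116.

\bibitem{Bur} D. L. Burkholder, \emph{Sharp inequalities for martingales and stochastic integrals}, Ast\'erisque \textbf{157--158} (1988), 75--94.

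\bibitem{EFM} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta, \emph{Amplification by shuffling: from local to central differential privacy via anonymity}, Proceedings of SODA 2019.

\bibitem{FMT} V. Feldman, A. McMillan and K. Talwar, \emph{Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling}, Proceedings of FOCS 2021.

\bibitem{Fin} H. Finner, \emph{A generalization of H\"older's inequality and some probability inequalities}, Ann. Probab. \textbf{20} (1992), 1893--1901.

\bibitem{HMW} P. Hegarty, A. Martinsson and E. Wedin, \emph{The ``no justice in the universe'' phenomenon: why honesty of effort may not be rewarded in tournaments}, arXiv:1803.00823 (2018).

\bibitem{Isr} R. B. Israel, \emph{Stronger players need not win more knockout tournaments}, J. Amer. Statist. Assoc. \textbf{76} (1981), 950--951.

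\bibitem{JK} M. O. Jackson and I. Kremer, \emph{Envy-freeness and implementation in large economies}, Rev. Econ. Des. \textbf{11} (2007), 185--198.

\bibitem{Sch} A. J. Schwenk, \emph{What is the correct way to seed a knockout tournament?}, Amer. Math. Monthly \textbf{107} (2000), 140--150.

\end{thebibliography}

\end{document}
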